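# The Probability of Causal Effect Identification in Uncertain Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the edges of a causal graph are known only through their probabilities, the identifiability of an effect is a random event. We determine its probability for the effect on an outcome of intervening on its causes, with no restriction on the shape or size of the directed graph. We first give an exact reduction. For arbitrary independent confounding probabilities, the run of the identification algorithm has the same law as a process driven by one exponential variable per vertex. When these probabilities are small and within a constant factor of each other, we deduce that identifiability is governed by a local fixed point, with an error that does not depend on the graph. Under uniform confounding, this gives a formula for the critical confounding rate that can be sampled in nearly linear time. We then analyze the random graphs on which edge ID algorithms were evaluated and show that they are exactly critical. The effect is identifiable with limiting probability $1-e^{-e}$, identification takes about $\log^* n$ rounds, and both minimum-cut heuristics have an unbounded approximation ratio.

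## 1 Introduction

A causal effect is identifiable when the observational distribution and the causal assumptions determine it. For assumptions given by one acyclic directed mixed graph (ADMG), this is decided by the ID algorithm, and the only obstruction is a subgraph called a hedge [3, 4, 5]. In practice the graph is uncertain. This applies most of all to its bidirected edges, which stand for variables that nobody has measured.

Akbari et al. [1] modeled this by giving each edge a probability. They searched for the best subgraph in which an effect is identifiable, reduced the search to the NP-complete edge ID problem, and tested heuristics on random graphs. They also pointed out that identifiability itself becomes a probabilistic question, but did not determine its probability. That probability is an upper bound on the plausibility of every identification formula. It also measures how much confounding a causal structure can tolerate.

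The ID algorithm alternately discards vertices that are not ancestors of the outcome and vertices that are not confounded with it. Each round works on a graph conditioned on all earlier rounds, and the number of rounds is unbounded. The answer is nevertheless simple. Suppose every pair is confounded with the same small probability. Give the vertices independent exponential labels. For each proper ancestor $v$ of the outcome, let $b_v$ be the minimum, over directed paths from $v$ to the outcome, of the largest label on the path. If $b_{(1)}\le b_{(2)}\le\cdots$ are these values in order, then the confounding probability at which identification is lost is approximately distributed as

$$\Lambda=\min_k \frac{b_{(k)}}{k}.$$

The closest earlier work concerns sets that are connected in two graphs at once. Buldyrev et al. [8] predicted a discontinuous transition for two Erdős–Rényi graphs, and Molloy [9] and Jerrum and Makai [10] proved it. Their proofs use the randomness of both graphs, whereas our directed graph is arbitrary. Replacing random edges by vertex thresholds is classical for a *single* spreading process [6, 7]. We show that the replacement remains exact through repeated pruning. Within causal inference, d-separation in random graphs is studied in [12], the rounds of the ID algorithm on a fixed graph in [13], and the validity of a given formula in [17]. We know of no earlier threshold formula for identification that applies to arbitrary directed structure.

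Our main contributions are as follows.

1. We give an exact representation of the ID algorithm under arbitrary independent confounding probabilities (Theorem 3.1).
2. We characterize the probability of identification, uniformly over all directed structures, for small and comparable confounding probabilities (Theorem 3.3). This yields the formula above (Corollary 4.1). It also shows that identification outlasts covariate adjustment in every large DAG of bounded in-degree (Corollary 4.3).
3. We find the limiting behavior of the benchmark of [1] and of its two heuristics (Theorems 5.1 and 5.2).

## 2 Preliminaries

Let $\mathcal G=(V,E_d,E_b)$ be an ADMG and let $y\in V$. As in the experiments of [1], the query is $Q[y]=P(y\mid do(V\setminus\{y\}))$, which equals the effect on $y$ of intervening on its parents. Let $d$ be the number of parents of $y$, and $N$ the number of its ancestors other than itself.

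For $S\ni y$, let $A(S)$ be the set of ancestors of $y$ in the induced subgraph $\mathcal G[S]$. Let $C(S)$ be the set of vertices joined to $y$ by bidirected paths in $\mathcal G[S]$. Both sets contain $y$. We call $S$ *rooted* if $A(S)=S$. A union of rooted sets is rooted.

**Definition 2.1 (Hedge [2, 4]).** A set $S\supsetneq\{y\}$ is a hedge for $Q[y]$ if $A(S)=C(S)=S$.

The query $Q[y]$ is identifiable if and only if it has no hedge [2, 4, 5].

**Definition 2.2 (Pruning sequence).** Let $S_0=A(V)$ and $S_{j+1}=A(C(S_j))$. The limit $H$ of this decreasing sequence is the *maximal hedge*. The *depth* is $\rho=\min\{j:S_j=\{y\}\}$.

The set $H$ is the largest $S$ with $A(S)=C(S)=S$. Thus $Q[y]$ is identifiable exactly when $H=\{y\}$, and $\rho$ then counts the rounds of the ID algorithm.

Throughout, $F(t)=1-e^{-t}$, logarithms are natural, and $\log^*$ is the iterated logarithm. We write w.h.p. for "with probability tending to one".

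### 2.1 Problem setup

**Assumption 2.1.** Each bidirected edge $\{u,v\}$ is present with probability $p_{uv}$, independently of all other edges.

The directed part is a fixed DAG unless stated otherwise. If it is uncertain too, our results apply after conditioning on it, whatever the dependence among its edges. We use the *rates*

$$\lambda_{uv}=-\log(1-p_{uv}),\qquad \lambda_{vv}=0,\qquad \lambda(v,S)=\sum_{u\in S}\lambda_{uv}.$$

**Problem 1.** Under Assumption 2.1, determine $\Pr(H\ne\{y\})$, the probability that $Q[y]$ is not identifiable.

**Remark 2.1.** The problem includes $Q[Y]$ for any set $Y$ that is known to be connected by bidirected edges. Delete the directed edges leaving $Y$, merge $Y$ into one vertex, and add up the rates of parallel bidirected edges.

## 3 Reduction to a threshold model and the probability of identification

Discard the bidirected edges. Give each $v\ne y$ an independent exponential *threshold* $\xi_v$ of mean one. For $S\ni y$, start from $R=\{y\}$, and keep adding to $R$ any vertex $v\in S$ with $\xi_v\le\lambda(v,R)$. Denote the final set by $\hat C(S)$. It does not depend on the order of the additions, and it is monotone in $S$.

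Define $\hat S_j$ and $\hat H$ as in Definition 2.2, with $\hat C$ in place of $C$. Then $\hat H$ is the largest $S$ with $A(S)=\hat C(S)=S$.

**Theorem 3.1.** For every DAG and all probabilities $p_{uv}$, the sequences $(S_j)_{j\ge0}$ and $(\hat S_j)_{j\ge0}$ have the same law.

All proofs are given in Appendix A.

**Example 1.** Take $z\to x\to y$, with every pair confounded with probability $q=F(\lambda)$. There is a hedge if $x\leftrightarrow y$ is present, or if both other bidirected edges are. This has probability $q+(1-q)q^2$. In the threshold model, $\hat H\neq\{y\}$ if $\xi_x\le\lambda$, or if $\lambda<\xi_x\le2\lambda$ and $\xi_z\le\lambda$. The probability is the same.

We next remove connectivity from the problem altogether.

**Definition 3.2 (Core).** For $\gamma>0$, the core $K_\gamma$ is the largest rooted set $S$ such that $\xi_v\le\gamma\lambda(v,S)$ for all $v\in S\setminus\{y\}$. Set

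$$\Phi_\gamma=\mathbb E\big[F(\gamma\lambda(y,K_\gamma))\big].$$

The core exists because the condition is preserved under unions. Always $\hat H\subseteq K_1$. Our main result says, roughly, that identification fails with the probability that a fresh set of confounders at $y$ would touch the core.

**Theorem 3.3.** For every $\kappa\ge1$ and $\varepsilon\in(0,1)$ there is $\delta_0>0$ with the following property. Take any DAG and any vertex $y$ with $d\ge1$ parents. If all rates $\lambda_{uv}$, $u\neq v$, lie in $[\delta/\kappa,\delta]$ and $\delta d\le\delta_0$, then

$$\Phi_{1-\varepsilon}-\varepsilon\ \le\ \Pr(Q[y]\text{ is not identifiable})\ \le\ \Phi_{1+\varepsilon}+\varepsilon .$$

The constant $\delta_0$ depends neither on the DAG nor on its size. The condition on $\delta d$ says that $y$ is unlikely to be directly confounded with a parent. The expected number of confounders at a vertex may be arbitrarily large.

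## 4 Uniform confounding

In this section, every pair is confounded with probability $q=F(\lambda)$.

### 4.1 The critical rate

Let $A_t=A(\{y\}\cup\{v:\xi_v\le t\})$ and $a(t)=|A_t|-1$. So $a(t)$ counts the proper ancestors left when each vertex other than $y$ is kept with probability $F(t)$. Draw one more independent exponential variable $\xi_y$ and put

$$\Lambda=\inf_{t\ge\xi_y}\frac{t}{a(t)}.$$

This is the variable from the introduction. Indeed, set $b_y=\xi_y$ and $b_v=\max\{\xi_v,\min_u b_u\}$, where $u$ ranges over the children of $v$ in $A(V)$. Then $a(t)$ counts the proper ancestors with $b_v\le t$ whenever $t\ge\xi_y$. One sample of $\Lambda$ therefore takes $O(|E_d|+N\log N)$ operations.

**Corollary 4.1.** For every $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that, for every DAG with $0<\lambda d\le\delta_0$,

$$\Pr\big(\Lambda\le(1-\varepsilon)\lambda\big)-\varepsilon\le\Pr(Q[y]\text{ is not identifiable})\le\Pr\big(\Lambda\le(1+\varepsilon)\lambda\big)+\varepsilon .$$

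**Example 2 (Memory of order $w$).** Take vertices $0,\dots,N$ with $y=0$, and let $v\to u$ whenever $0<v-u\le w$, for a fixed $w$. Then $wN\Lambda/\log N\to1$ in probability. Identifiability thus has a sharp threshold at $q=\log N/(wN)$.

### 4.2 Comparison with adjustment

Let $X$ be the set of parents of $y$. A set $Z$ disjoint from $X\cup\{y\}$ is an *adjustment set* if $Q[y]=\sum_zP(y\mid x,z)P(z)$ in all models of $\mathcal G$.

**Lemma 4.2.** If $\rho\ge2$, there is no adjustment set.

**Corollary 4.3.** Fix $\Delta\ge2$. Consider any sequence of DAGs with in-degrees at most $\Delta$, with $N\to\infty$ and $Nq\to c$, where

$$1<c<\Delta\log\frac{\Delta}{\Delta-1}.$$

Then $Q[y]$ is identifiable w.h.p., while the probability that no adjustment set exists stays bounded away from zero.

This interval of values of $c$ is nonempty for every $\Delta$.

**Remark 4.1.** Problem 2 of [1] maximizes the probability that the true graph lies inside one fixed identifiable graph. Here its value is $(1-q)^N$. The bidirected edges on the $N+1$ ancestors must be disconnected, which takes at least $N$ deletions, and isolating $y$ achieves this. In Example 2, this value is polynomially small at any fixed fraction of the threshold, although the effect is identifiable w.h.p.

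## 5 Randomly generated graphs

Let $\mathcal G(n,p,q)$ have vertices $0,\dots,n-1$ and outcome $y=0$. Independently, it contains each edge $v\to u$ with $v>u$ with probability $p$, and each bidirected edge with probability $q$.

**Example 3.** Suppose $np/\log n\to r>1$ and $nq\to c$. Let $c_*>1$ solve $(1+\log c_*)/c_*=1-1/r$. By Corollary 4.1, the effect is identifiable w.h.p. if $c<c_*$. If $c>c_*$, it is identifiable with limiting probability $e^{-t}$, where $t$ is the larger root of $t=c(F(t)-1/r)$.

The simulations of [1] use edge density $\log n/n$ and take the last vertex in the causal order as the outcome. We model them by $p=q=\log n/n$. This case needs more precision than Theorem 3.3 provides, so we use Theorem 3.1 directly.

**Theorem 5.1.** In $\mathcal G(n,p,p)$ with $np-\log n\to x\in\mathbb R$, the following hold.

1. The probability that $Q[y]$ is identifiable tends to $1-\exp(-e^{1-x})$.
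2. Given that $Q[y]$ is identifiable, $\rho=\log^*n+O_P(1)$. In particular, w.h.p. there is no adjustment set.
3. Given that it is not identifiable, $|H|=(1+o_P(1))\,n\log\log n/\log n$.

At $x=0$ the limit is $1-e^{-e}\approx0.934$.

The edge ID problem asks for a minimum-weight set of edges whose deletion makes $Q[y]$ identifiable. The two heuristics of [1] compute minimum cuts inside $\mathcal G[H]$. HEID-1 destroys all cycles $y\leftrightarrow z\to\cdots\to y$, and HEID-2 destroys all cycles $y\leftrightarrow\cdots\leftrightarrow z\to y$. We let the weights be i.i.d. from a fixed distribution on $[w_0,\infty)$ with $w_0>0$, as in the main experiments of [1].

**Theorem 5.2.** In the setting of Theorem 5.1, condition on $Q[y]$ not being identifiable. The optimal edge ID cost is $O_P(1)$, whereas the costs of HEID-1 and HEID-2 both tend to infinity in probability.

This does not contradict the near-optimal costs reported in [1] for $n\le250$. The gap is driven by the mean bidirected degree in the maximal hedge, which is about $\log\log n$.

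## 6 Concluding remarks

We showed that, under independent confounding, the ID algorithm can be analyzed exactly through one threshold per vertex. Under uniform confounding, the directed structure matters only through how its ancestral set responds to random vertex deletion.

The results have three limitations. They concern a single outcome or a single known district, and do not cover general queries $P_X(Y)$ with many mediators. Theorem 3.3, unlike Theorem 3.1, needs comparable rates. Finally, the identifying formula varies with the realized graph. Our results therefore bound the plausibility of the best single formula from above, but do not find that formula.

## Appendix A: Formal proofs

Sections A.1 and A.2 prove the results of Section 3, and Section A.3 those of Section 4. Sections A.4 and A.5 treat random graphs.

### A.1 The exact reduction

**Proof of Theorem 3.1.** We treat the two models together. A vertex $v\notin R$ is *attached* to $R$ if it has a bidirected edge to $R$ (graph model), or if $\xi_v\le\lambda(v,R)$ (threshold model). Attachment is monotone in $R$. For $y\in R\subseteq T$, define two events.

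- $\mathrm{Sp}(R,T)$: starting from $R$ and repeatedly adding attached vertices of $T$ yields all of $T$.
- $\mathrm{Cl}(R,T)$: no vertex of $T\setminus R$ is attached to $R$.

In the graph model, the *block* $(R,T)$ consists of the indicators of the bidirected edges inside $T$ but not inside $R$. In the threshold model, it consists of the thresholds of $T\setminus R$. Both events are determined by this block. The blocks between consecutive members of a chain of sets are disjoint, hence independent. In both models,

$$\Pr(\mathrm{Cl}(R,T))=\exp\Big(-\sum_{v\in T\setminus R}\lambda(v,R)\Big).\tag{1}$$

Fix $R\subseteq W$ and let $f(T)=\Pr(\mathrm{Sp}(R,T)\cap\mathrm{Cl}(R,W\cap T))$ for $T\supseteq R$. We claim that $f$ is the same in both models.

The growth from $R$ within $T$ ends at $T'$ exactly when $\mathrm{Sp}(R,T')$ and $\mathrm{Cl}(T',T)$ hold. The latter event implies that no vertex of $T\setminus T'$ is attached to $R$. Hence

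$$\Pr(\mathrm{Cl}(R,W\cap T))=\sum_{R\subseteq T'\subseteq T}f(T')\Pr(\mathrm{Cl}(T',T)).$$

The coefficient of $f(T)$ is one, so the claim follows from (1) by induction on $|T|$.

Now fix sets with $W_0=A(V)$, $y\in T_i\subseteq W_i$ and $W_{i+1}=A(T_i)$. The event that the confounding steps return $T_0,\dots,T_j$ is

$$\bigcap_{i\le j}\big(\mathrm{Sp}(\{y\},T_i)\cap\mathrm{Cl}(T_i,W_i)\big).$$

On $\mathrm{Sp}(\{y\},T_{i+1})$, the event $\mathrm{Sp}(\{y\},T_i)$ is equivalent to $\mathrm{Sp}(T_{i+1},T_i)$. The displayed event is therefore the intersection of

$$\mathrm{Sp}(\{y\},T_j),\qquad \mathrm{Sp}(T_{i+1},T_i)\cap\mathrm{Cl}(T_{i+1},W_{i+1})\ \ (i<j),\qquad \mathrm{Cl}(T_0,W_0).$$

These events depend on different blocks of the chain $\{y\}\subseteq T_j\subseteq\dots\subseteq T_0\subseteq W_0$, so they are independent. By the claim and (1), each has the same probability in both models. ∎

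### A.2 The probability of identification

**Lemma A.1.** Let $t_v(S)$ be nondecreasing in $S$, and let $K$ be the largest rooted $S$ with $\xi_v\le t_v(S)$ for all $v\in S\setminus\{y\}$. Given $K=S$, the thresholds of $S\setminus\{y\}$ are independent exponential variables, each conditioned on $\xi_v\le t_v(S)$.

*Proof.* We have $K=S$ if and only if these inequalities hold and no rooted $S'\supsetneq S$ satisfies $\xi_v\le t_v(S')$ for all $v\in S'\setminus S$. The last condition involves only thresholds outside $S$. ∎

Under this conditional law, write $t_v=t_v(S)$ and reveal $\hat C(S)$ as follows. Let $R$ be the explored set, initially empty, and let

$$I=\{y\}\cup\{v\in S:\xi_v\le\lambda(v,R)\}.$$

The vertices of $I\setminus R$ are *active*. A step moves the first active vertex $u$, in a fixed order, into $R$. Given the history, each $v\in S\setminus I$ then enters $I$ independently with probability

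$$h_v=\min\Big\{1,\frac{F(\lambda_{uv})}{F(t_v-\lambda(v,R))}\Big\},$$

where $R$ and $I$ denote the sets before the step. When no active vertex remains, $R=\hat C(S)$.

Put $Z=\exp(-\sum_{u\text{ active}}t_u)$. It starts at $e^{-t_y}$ and equals one at the end. A step multiplies it by a factor with conditional mean

$$e^{t_u}\prod_{v\in S\setminus I}\big(1-h_vF(t_v)\big).\tag{2}$$

By Theorem 3.1, it suffices to prove Theorem 3.3 for the event $\hat H\ne\{y\}$.

**Proof of the lower bound in Theorem 3.3.** Let $\gamma=1-\varepsilon$ and $\beta=\varepsilon/(2\kappa)$. Condition on $K_\gamma=S$, so that $t_v=\gamma\lambda(v,S)$, and write $|S|=m+1$. We show that

$$\Pr(\hat C(S)\ne S)\le e^{-t_y}+o(1)\qquad(m\to\infty),\tag{3}$$

where the $o(1)$ term depends only on $m$, $\varepsilon$ and $\kappa$.

If $|W|\le\beta|S|$, then $\lambda(v,W)\le2\beta\delta m\le\varepsilon\lambda(v,S)$ for all $v\in S$. Thus

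$$\lambda(v,S\setminus W)\ge t_v.\tag{4}$$

We distinguish three ranges for the size of $\hat C(S)$.

*Small sets.* For large $m$ we have $t_v\ge\gamma\delta m/\kappa\ge\delta$, and so $h_vF(t_v)\ge F(\lambda_{uv})$. While $|I|\le\beta|S|$, inequality (4) bounds (2) by $\exp(t_u-\lambda(u,S\setminus I))\le1$. So $Z$, stopped when $|I|>\beta|S|$, is a nonnegative supermartingale. This gives $\Pr(|\hat C(S)|\le\beta|S|)\le e^{-t_y}$.

*Large sets.* If $|\hat C(S)|\ge(1-\beta)|S|$, then (4) gives $\xi_v\le t_v\le\lambda(v,\hat C(S))$ for every $v\in S\setminus\{y\}$. Hence $\hat C(S)=S$.

*Intermediate sets.* Let $\zeta=m^{-1/10}$ and $\ell=\lceil\sqrt m\rceil$. For a nonempty $R\subsetneq S$, sample $u_1,\dots,u_\ell$ independently and uniformly from $R$, and set $g_v=(|R|/\ell)\sum_i\lambda_{vu_i}$. By Hoeffding's inequality and a union bound, for large $m$ some sample satisfies

$$|g_v-\lambda(v,R)|\le\zeta\delta m\quad\text{for all }v\in S.$$

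Fix such a vector $g$ for each $R$. At most $(m+1)^{\ell+1}$ distinct vectors arise.

Let $\pi_v=\lambda(v,S)/\sum_{u\in S}\lambda(u,S)\le\kappa/m$, and define

$$X_g=\sum_{v\in S\setminus\{y\}}\pi_v\mathbf 1\{\xi_v\le g_v-\zeta\delta m\}.$$

Hoeffding's inequality gives $\Pr(X_g<\mathbb EX_g-\zeta)\le\exp(-2m^{4/5}/\kappa)$. So with probability $1-o(1)$, we have $X_g\ge\mathbb EX_g-\zeta$ for all of our vectors at once.

Suppose this holds and that $R=\hat C(S)$ has $\beta|S|<|R|<(1-\beta)|S|$. Let $g$ be the vector of $R$ and put $r_v=\lambda(v,R)/\lambda(v,S)$. Every vertex counted in $X_g$ has $\xi_v\le\lambda(v,R)$, so it lies in $R$. Concavity of $F$ gives $\Pr(\xi_v\le s)\ge\min\{1,s/t_v\}$. Therefore

$$\sum_{v\in R}\pi_v\ge X_g\ge\sum_{v\in S}\pi_v\min\{1,r_v/\gamma\}-o(1)\ge\sum_{v\in S}\pi_v\big(r_v+\varepsilon r_v(1-r_v)\big)-o(1).$$

Since the rates are symmetric, $\sum_{v\in S}\pi_vr_v=\sum_{v\in R}\pi_v$. For large $m$, both $r_v$ and $1-r_v$ are at least $\beta/(2\kappa)$. This is a contradiction, and (3) follows.

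Choose $m_0$ so that the error in (3) is at most $\varepsilon$ for $m\ge m_0$. For such $m$, the equality $\hat C(S)=S$ implies $\hat H\supseteq S\ne\{y\}$. For $m<m_0$, we have $F(t_y)\le\delta m_0\le\varepsilon$ when $\delta_0$ is small. In both cases, $\Pr(\hat H\ne\{y\}\mid K_\gamma=S)\ge F(t_y)-\varepsilon$. Averaging over $S$ completes the proof. ∎

**Proof of the upper bound in Theorem 3.3.** Set

$$\eta=\frac{\varepsilon^2}{8\kappa},\qquad M=\log\frac2\varepsilon,\qquad c_0=\exp\Big(-\frac{2\kappa M}{F(\eta)}\Big).$$

Choose an integer $J$ with $e^{-\eta J}\le\varepsilon/4$, and then a multiple $k$ of $J$ with $(1-c_0^J)^{k/J}\le\varepsilon/4$.

Let $K$ be the set of Lemma A.1 for $t_v(S)=\lambda(v,S)+\eta$. Then $\hat H\subseteq K$, and hence $\hat H=\hat C(\hat H)\subseteq\hat C(K)$. We claim that, for small $\delta$,

$$\Pr(|\hat C(S)|>k\mid K=S)\le F(t_y)+\varepsilon/2.\tag{5}$$

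This is trivial if $t_y>M$. Otherwise $\lambda(u,S)\le\kappa M$ for all $u\in S$. During the first $k$ steps, $\lambda(v,R)\le k\delta$. Concavity of $F$ and $t_v\ge\eta$ then give

$$h_vF(t_v)\le\lambda_{uv}\frac{\eta}{\eta-k\delta}.$$

So, uniformly as $\delta\to0$, the product in (2) is at least $\exp(-\lambda(u,S)-o(1))$. For small $\delta$ this is at least $e^{-t_u}$, and $Z$ is a submartingale during these steps. The same estimate gives $\prod_v(1-h_v)\ge c_0$.

Stop when no vertex is active, when at least $J$ are active, or after $k$ steps. From a state with fewer than $J$ active vertices, the exploration ends within $J$ steps with probability at least $c_0^J$. So the probability that neither of the first two alternatives occurs is at most $\varepsilon/4$. Under the second alternative, $Z\le e^{-\eta J}\le\varepsilon/4$. Optional stopping yields

$$e^{-t_y}\le\Pr(|\hat C(S)|\le k\mid K=S)+\varepsilon/2,$$

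which is (5).

If $\lambda(y,K)\ge\varepsilon/8$, then $\eta\le\varepsilon\lambda(v,K)$ for every $v\in K$. In that case $K\subseteq K_{1+\varepsilon}$ and $t_y\le(1+\varepsilon)\lambda(y,K_{1+\varepsilon})$. Otherwise $t_y\le\varepsilon/4$. Averaging (5) gives

$$\Pr(|\hat H|>k)\le\Phi_{1+\varepsilon}+3\varepsilon/4.$$

Finally, if $1<|\hat H|\le k$, then some parent $v$ of $y$ has $\xi_v\le k\delta$. This has probability at most $dk\delta$, which is at most $\varepsilon/4$ for small $\delta_0$. ∎

### A.3 Uniform confounding

**Proof of Corollary 4.1.** Let $T=\max\{t\ge0:t\le\gamma\lambda a(t)\}$. Since $a$ is nondecreasing, $T=\gamma\lambda a(T)$. So $A_T$ satisfies the condition in Definition 3.2.

Conversely, let a rooted set $S$ satisfy that condition, and put $t=\gamma\lambda(|S|-1)$. Then $S\subseteq A_t$, so $t\le\gamma\lambda a(t)$ and $t\le T$. Thus $K_\gamma=A_T$, and

$$\Phi_\gamma=\mathbb E F(T)=\Pr(\xi_y\le T)=\Pr(\Lambda\le\gamma\lambda).$$

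Apply Theorem 3.3 with $\kappa=1$. ∎

**Proof for Example 2.** Put $t_\pm=(1\pm\varepsilon)(\log N)/w$. W.h.p. no $w$ consecutive thresholds exceed $t_+$, and so $a(t_+)=(1-o_P(1))N$. This gives the upper bound on $\Lambda$.

A block of $w$ consecutive thresholds above $t_-$ cuts off all higher vertices. Considering disjoint blocks gives $\mathbb Ea(t_-)\le wN^{1-\varepsilon}$. For $\xi_y\le t\le t_-$, we have $t/a(t)\ge\xi_y/a(t_-)$, which exceeds $t_-/N$ w.h.p. For $t\ge t_-$, we have $t/a(t)\ge t_-/N$. ∎

**Proof of Lemma 4.2.** An adjustment set must block every non-causal path from $X$ to $y$ that meets $X$ only at its start [14].

Since $S_1\ne\{y\}$, there is a bidirected path in $S_0$ from $y$ to $X$. Take a shortest one. Its interior vertices are colliders outside $X$, and they are ancestors of $X$. If all of them are ancestors of $Z$, the path is open given $Z$.

Otherwise, follow the path from $y$ to the first interior vertex that is not an ancestor of $Z$. Continue from there along a directed path until it first meets $X$. The directed part contains no ancestor of $Z$, so it avoids both $Z$ and the earlier colliders. The resulting path is non-causal and open. ∎

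**Proof of Corollary 4.3.** The function $t/F(t)$ is increasing and equals $\Delta\log\frac\Delta{\Delta-1}$ when $F(t)=1/\Delta$. Choose $t_0$ with $\Delta F(t_0)<1$ and $t_0/F(t_0)>c$.

Counting directed paths gives $\mathbb Ea(t_0)\le\sum_k(\Delta F(t_0))^k=O(1)$. By the Glivenko–Cantelli theorem, $a(t)\le N(F(t)+o_P(1))$ uniformly in $t$. Splitting the infimum that defines $\Lambda$ at $t_0$, we get $N\Lambda\ge t_0/F(t_0)-o_P(1)$. Corollary 4.1 now gives identifiability w.h.p.

Since $c>1$, the vertex $y$ and a fixed parent both lie in the giant bidirected component of $S_0$ with probability bounded away from zero [15]. On that event $\rho\ge2$, and Lemma 4.2 applies. ∎

### A.4 Identification in random graphs

Let $p=\Theta(\log n/n)$, $\mu=-\log(1-p)$ and $\alpha=F(t)$. We build $A_t$ by scanning $v=1,2,\dots$, extending the random DAG to all positive integers. When the current set has $k$ vertices, the next vertex joins it with probability $\alpha F(\mu k)$.

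Let $\tau_m$ be the index of the $m$-th vertex to join. It is a sum of independent geometric variables with these parameters, for $k=1,\dots,m$. We have $a(t)\ge m$ if and only if $\tau_m\le n-1$. Estimates of the following kind are familiar for random DAGs [11]. We need them jointly for several values of $t$.

**Lemma A.2.** Write $\psi(m)=\log((e^{\mu m}-1)/\mu)$, and let $m\to\infty$ with $m\le n$.

1. $\mathbb E[e^{\mu|A_t|}-1]=(e^\mu-1)\big(1+\alpha(e^\mu-1)\big)^{n-1}$.
2. Uniformly in $t>0$, the variable $\alpha\mu\tau_m$ has mean $\psi(m)+\gamma_E+o(1)$ and variance $O(1)$. Here $\gamma_E$ is Euler's constant.
3. There are variables $\Gamma_n$, not depending on $t$ or $m$, such that $\Pr(\Gamma_n\le z)\to\exp(-e^{-z})$ and $\alpha\mu\tau_m=\psi(m)+\Gamma_n+o_P(1)$ whenever $t\to\infty$ or $t=\infty$.

*Proof.* At size $k$, one step of the scan increases $e^{\mu k}-1$ by $\alpha F(\mu k)e^{\mu k}(e^\mu-1)=\alpha(e^\mu-1)(e^{\mu k}-1)$ in expectation. This proves part 1.

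The mean in part 2 is $\sum_{k\le m}\mu/F(\mu k)$. The function $1/F(s)-1/s$ increases from $1/2$ to $1$, and its integral over $[0,s]$ is $\log((e^s-1)/s)$. Separating the harmonic sum and comparing the rest with this integral gives the stated mean. The $k$-th summand of $\alpha\mu\tau_m$ has variance at most $(1/k+\mu)^2$, and $n\mu^2\to0$.

For part 3, let $\Gamma_n$ be $\mu\tau_n-\psi(n)$ evaluated at $t=\infty$. Fix $J$. With probability $\alpha^J\to1$, the first $J$ vertices to join are the same at $t$ and at $\infty$. In either sum, the remaining terms have total variance at most $2/J+o(1)$. Letting $J\to\infty$ gives the asserted approximation.

The first $J$ terms converge in law to $\sum_{k\le J}E_k/k$, for independent exponential variables $E_k$. This sum is distributed as the maximum of $J$ such variables, which gives the limit law of $\Gamma_n$. ∎

**Proof for Example 3.** By Lemma A.2(2), $\tau_{\lceil\sigma n\rceil}/n\to(\sigma+1/r)/F(t)$ in probability, for fixed $t>0$ and $\sigma\in(0,1)$. Thus $a(t)/n\to(F(t)-1/r)_+$, and monotonicity makes the convergence uniform in $t$. So $n\Lambda$ converges in law to

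$$\inf_{t\ge\xi_y}\frac{t}{(F(t)-1/r)_+}.$$

Where finite, the ratio decreases to its minimum $c_*$ at $t=\log c_*$ and then strictly increases. Since $\lambda d\to0$ in probability, Corollary 4.1 applies conditionally on the DAG. ∎

**Proof of Theorem 5.1.** We work in the threshold model, where now $\mu=\lambda$. Put $L=\log\log n$ and $z=x-\Gamma_n$. For $t=L+u\ge0$,

$$\log(1/\lambda)=\log n-L+o(1),\qquad \alpha\lambda(n-1)=\log n+x-(1+o(1))e^{-u}+o(1).\tag{6}$$

We first establish three estimates.

**(A)** *For each fixed $u\in\mathbb R\cup\{\infty\}$, we have $\lambda a(L+u)=L+z-e^{-u}+o_P(1)$.*

Take $m=\lceil(L+w)/\lambda\rceil$ for a fixed $w$, so that $\psi(m)=\log n+w+o(1)$. By (6) and Lemma A.2(3), $a(L+u)\ge m$ is equivalent to $w\le z-e^{-u}+o_P(1)$. Since $z$ is tight, a finite grid of values of $w$ proves (A).

**(B)** *Except with a probability that tends to zero as $U\to\infty$, uniformly for large $n$, all integers $i\in[U,L]$ satisfy*

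$$\lambda|A_{L-i}|\le\max\{1,L-e^i/4\},$$

*and those with $2e^i\le L/2$ also satisfy $\lambda a(L-i)\ge L-2e^i$.*

Lemma A.2(1) and (6) give $\mathbb E[e^{\lambda|A_{L-i}|}-1]=O(\exp(L-e^i/2))$. By Markov's inequality, the first bound fails with probability $O(\exp(-e^i/4))$. For the second, take $m=\lceil(L-2e^i)/\lambda\rceil$. The mean of $\alpha\lambda\tau_m$ is $\log n-2e^i+O(1)$. By (6) and Chebyshev's inequality, the bound fails with probability $O(e^{-2i})$. Both failure probabilities are summable in $i$.

**(C)** *Fix $\zeta>0$, and let $s\in[L/2,L]$ and $t\in[s,\infty]$ be deterministic. Except with probability $O(e^{-L/32})$, the inequality $\lambda a(t)\ge s+\zeta$ implies $\hat C(A_t)\supseteq A_s$.*

Given $A_t$, the thresholds in $A_t\setminus\{y\}$ are independent and stochastically smaller than exponential variables. Let $X_k$ count those that are at most $\lambda k$. If the conclusion fails, then $k=|\hat C(A_t)|$ satisfies $\lambda k<s$ and $X_k=k-1$.

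The conditional mean of $X_k$ is at least $(s+\zeta)F(\lambda k)/\lambda$. This is at least $Lk/4$ when $\lambda k\le1$. By concavity, it is at least $k(1+\zeta/(2L))$ when $1<\lambda k<s$ and $n$ is large. Chernoff's inequality bounds $\Pr(X_k<k)$ by $e^{-Lk/32}$ in the first range and by $\exp(-k\zeta^2/(32L^2))$ in the second. Summing over $k$ proves (C).

By monotonicity, we also have

$$\hat S_j\subseteq A_t\ \text{ and }\ \lambda|A_t|\le s\ \Longrightarrow\ \hat S_{j+1}\subseteq A_s,\tag{7}$$

$$\hat S_j\supseteq A_t\ \text{ and }\ \hat C(A_t)\supseteq A_s\ \Longrightarrow\ \hat S_{j+1}\supseteq A_s.\tag{8}$$

Fix a small $\zeta>0$ and a large integer $U$, and assume the event in (B). The statements below hold up to further events of probability $o(1)$.

*The case $z>1+2\zeta$.* By (A), $\lambda a(L)\ge L+\zeta$. Applying (C) with $s=t=L$ gives $\hat C(A_L)=A_L$. Hence $A_L\subseteq\hat H\subseteq A_\infty$, and $\lambda|\hat H|=L+O_P(1)$.

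*The case $z<1-2\zeta$.* By (A) and (7), $\hat S_1\subseteq A_{L+1}$. Since $u+e^{-u}\ge1$, estimate (A) gives $\lambda|A_{L+u}|\le L+u-\zeta$ for all $u$ in any fixed finite set. Applying (7) along $u=1,1-\zeta,1-2\zeta,\dots$, we reach $\hat S_j\subseteq A_{L-U}$ after a bounded number of rounds.

From then on, by (B) and (7), each round takes us from $A_{L-i}$ into $A_{\max\{1,L-i'\}}$, where $i'=\lfloor e^i/4\rfloor$. As $i'/2\ge e^{i/2}$ for large $i$, we reach $\hat S_j\subseteq A_1$ after $\log^*n+O(1)$ rounds.

Lemma A.2(1) gives $\lambda\,\mathbb E|A_1|\le n^{-1/e+o(1)}$. The probability that $A_1$ contains a threshold at most $\lambda$ is at most $\lambda\,\mathbb E|A_1|/F(1)=o(1)$. So $\hat C(A_1)=\{y\}$, and the next round returns $\{y\}$. Thus $\rho\le\log^*n+O(1)$.

Letting $\zeta\to0$ and $U\to\infty$, we see that the events $\hat H\ne\{y\}$ and $\Gamma_n<x-1$ differ by probability $o(1)$. This proves parts 1 and 3, and the upper bound in part 2.

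*The lower bound on the depth.* Suppose $z\ge2-U$, which has probability close to one for large $U$. By (A), (C) with $t=\infty$, and (8), we have $\hat S_1\supseteq A_{L-U}$.

Define $i_1=U$ and $i_{j+1}=\lceil2e^{i_j}\rceil+1$. As long as $i_{j+1}\le L/2$, estimate (B) gives

$$\lambda a(L-i_j)\ge(L-i_{j+1})+1.$$

By induction, using (C) and (8), we get $\hat S_j\ne\{y\}$ and $\hat S_{j+1}\supseteq A_{L-i_{j+1}}$. Since $2i_{j+1}\le e^{2i_j}$, this continues for $\log^*n-O(1)$ rounds. The $O(\log^*n)$ applications of (C) have total failure probability $o(1)$. Lemma 4.2 completes part 2. ∎

### A.5 Edge ID in random graphs

**Proof of Theorem 5.2.** The conditioning event has probability bounded away from zero. For the optimum, it therefore suffices to prove an unconditional bound.

Fix $J$, and delete the directed edges into $y$ from the vertices $1,\dots,\lceil J/p\rceil$. The expected number of deleted edges is $J+o(1)$, so their weight is $O_P(1)$. None of these vertices is an ancestor of $y$ afterwards. The other $n'$ vertices induce $\mathcal G(n',p,p)$, with $n'p-\log n'\to x-J$. By Theorem 5.1, the deletion fails with limiting probability $\exp(-e^{1-x+J})$. This is arbitrarily small for large $J$, so the optimum is $O_P(1)$.

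For the heuristics, condition on $H=S$ and put $m=|S|$. By Theorem 5.1(3), we may assume $pm\to\infty$. Given that $S$ is a hedge, its maximality depends only on edges that are not inside $S$. The two parts of $\mathcal G[S]$ are therefore independent, with the following laws.

- The bidirected part is the Erdős–Rényi graph $G(m,p)$ conditioned to be connected. By the Harris inequality, increasing events are at least as likely as in $G(m,p)$.
- In the directed part, the vertices other than $y$ choose their sets of children independently, each set conditioned to be nonempty.

Let each of the lowest $\lfloor m/2\rfloor$ vertices of $S$, other than $y$, select one of its children uniformly. This forms a uniform random recursive tree rooted at $y$. Its branches at the root follow the Chinese restaurant process, so the relative sizes of the first $J$ branches have almost surely positive limits [16]. Thus, w.h.p., there are disjoint branches $B_1,\dots,B_J$ with $p|B_i|\ge\sqrt{pm}$, ending in distinct parents $x_1,\dots,x_J$ of $y$.

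W.h.p. $y$ has $J$ bidirected neighbors $z_1,\dots,z_J$ in the upper half of $S$. Each $z_i$ has a child in $B_i$ with probability at least $1-(1-p)^{|B_i|}\to1$. This gives $J$ edge-disjoint cycles that HEID-1 must destroy.

For HEID-2, color the edges of $G(m,p)$ independently and uniformly with $J$ colors. Each color class is distributed as $G(m,p/J)$, whose mean degree tends to infinity. So w.h.p. class $i$ connects $y$ to $x_i$ [15]. The existence of edge-disjoint paths from $y$ to $x_1,\dots,x_J$ is an increasing event, so it also holds w.h.p. under the conditioning. Together with the edges $x_i\to y$, these paths form $J$ edge-disjoint cycles that HEID-2 must destroy.

Both heuristics thus pay at least $Jw_0$ w.h.p., for every fixed $J$. ∎
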